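# The Completeness Problem for Dynamic Logic with Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is complete when it decides every formula in its signature. Achilleos showed that, apart from trivial cases, completeness has the complexity of validity for the standard logics from **K** to **S5**, and this was later extended to the μ-calculus. We show where the correspondence ends for Propositional Dynamic Logic with the loop operator, whose validity problem is EXPTIME-complete with or without tests. With tests, completeness is EXPTIME-complete as well. Without tests, it is EXPSPACE-complete, already for two atomic programs, so it is harder than validity unless EXPTIME = EXPSPACE. Unconditionally, the shortest test-free formula that an incomplete test-free formula leaves undecided can have doubly exponential size, and doubly exponential size always suffices.

## 1 Introduction

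A formula $\varphi$ of a logic $l$ is *complete* for $l$ if, for each formula $\psi$ of $l$ in the same signature, it implies $\psi$ or implies $\neg\psi$. Achilleos [1] introduced the problem of recognizing complete formulas. For the extensions of **K** by the axioms $D$, $T$, $4$, and $5$, he proved that the problem, whenever it is nontrivial, is exactly as hard as validity. Aceto, Achilleos, Francalanza, and Ingólfsdóttir [2] obtained the same answer for logics with fixpoints.

The last section of [1] suggests a general method: where a tableau decides satisfiability optimally, combine it with a test for the equivalence of models. One may therefore expect the two problems to agree for logics that are built from standard operators and interpreted over all Kripke models.

We give a counterexample, assuming EXPTIME ≠ EXPSPACE. It is the test-free fragment $\mathbf{LPDL}_0$ of $\mathbf{LPDL}$, which is Propositional Dynamic Logic with Danecki's operator $\mathsf{loop}(\pi)$, meaning that some execution of $\pi$ returns to the current state [7]. We also prove that the two problems do agree for the full logic. Thus, removing tests from the language makes completeness harder.

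| Logic | Validity (known) | Completeness | Shortest undecided formula |
|---|---|---|---|
| $\mathbf{LPDL}$ | EXPTIME-complete | EXPTIME-complete | at most exponential |
| $\mathbf{LPDL}_0$ | EXPTIME-complete | EXPSPACE-complete | doubly exponential in the worst case |

*Table 1: Validity and completeness over all Kripke models.*

The last entry of the table needs no complexity assumption. It contrasts with the CC Procedure of [1], which detects incompleteness after a linear number of local steps.

The reason for the gap is that a test-free loop formula sees the word along a closed walk, but not the states that the walk visits. A specification may leave the presence of some cycle open and still be complete, provided that every word the cycle contributes can be read on other, compulsory, cycles. This is an inclusion problem for nondeterministic automata. Tests reveal the run, and the nondeterminism disappears.

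The closest earlier work is [1, 2]. Characteristic formulas for simulation preorders, whose logics generally lack negation, are studied in [3]. Satisfiability for loops and for the related intersection operator is treated in [7, 11, 13], with [13] also covering the test-free case, and finite satisfiability is treated in [5]. We know of no earlier study of the completeness problem for these logics.

We borrow several ideas. Tree-like arrangements of cycles, and summaries of loops by pairs of automaton states, come from the work on satisfiability [7, 11]. Recognizing faulty encodings by nondeterministic automata goes back to Meyer and Stockmeyer [14]; for automata whose only cycles are self-loops, see [12]. Languages generated by insertion were studied in [8], and our exponential-time procedure uses Aho–Corasick matching [4].

**Overview.** Section 2 fixes the definitions. Section 3 relates completeness to the words on closed walks in certain finite frames. Section 4 characterizes the complete formulas of both logics, in Theorem 5. Section 5 proves the lower bounds and then the upper bounds; the lower bounds do not use Theorem 5. Section 6 proves Theorem 5, and Section 7 discusses variations.

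## 2 Background

### 2.1 Dynamic Logic with Loops

The formulas and programs of $\mathbf{LPDL}$ are built from variables $p$ and atomic programs $a$:
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi\mid\mathsf{loop}(\pi),$$
$$\pi::=a\mid\varepsilon\mid\emptyset\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\varphi?.$$
The logic $\mathbf{LPDL}_0$ omits the tests $\varphi?$. We write $[\pi]$ for $\neg\langle\pi\rangle\neg$, treat words as programs, and let $|\varphi|$ be the number of symbols of $\varphi$.

A *frame* is a directed graph, possibly infinite, whose edges are labelled by atomic programs. A *model* is a frame with a valuation. Programs denote binary relations in the usual way, and $\mathsf{loop}(\pi)$ holds at $x$ when $(x,x)$ is in the relation of $\pi$.

A *walk* is a sequence $x_0a_1x_1\cdots a_kx_k$ that follows labelled edges. Its *word* is $a_1\cdots a_k$. It is *closed* if $x_0=x_k$, and *trivial* if $k=0$. By Thompson's construction, a program $\pi$ has a nondeterministic automaton with at most $2|\pi|$ states, whose moves are labelled by $\varepsilon$, atomic programs, and tests.

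**Definition 1.** The *signature* of $\varphi$ consists of its variables and atomic programs. We say that $\varphi$ *decides* $\psi$ if $\varphi\to\psi$ or $\varphi\to\neg\psi$ is valid. For $l\in\{\mathbf{LPDL},\mathbf{LPDL}_0\}$, a formula of $l$ is *complete for $l$* if it decides every formula of $l$ in its signature.

Once $\varphi$ is fixed, all models and formulas are taken in its signature.

### 2.2 Known Complexity Results

**Theorem 1** ([7, 10, 11]). *Validity is EXPTIME-complete for $\mathbf{LPDL}$ and for $\mathbf{LPDL}_0$.*

A *tiling instance* consists of a finite set $D$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$, tiles $d_0,d_1$, and a number $n\ge1$ in unary. A *solution* is an array of tiles with $2^n$ columns and finitely many rows. Its horizontally adjacent pairs must lie in $\mathit{Hor}$ and its vertically adjacent pairs in $\mathit{Ver}$. Its first row must start with $d_0$ and its last row must end with $d_1$.

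**Theorem 2** (see [9], and [6] for this form). *Deciding whether a tiling instance has a solution is EXPSPACE-complete.*

## 3 The Completeness Problem and Cacti

A *cactus* is a finite frame obtained from a single state by repeatedly attaching a new directed cycle, possibly a self-loop, at one existing state. These cycles are its *blocks*. Removing the edges of a block leaves the states of that block in different connected components. Consequently:

> $(*)$ A nontrivial closed walk at $v$ that does not visit $v$ in between goes once around a block through $v$, with closed walks inserted at the other states of that block.

For a state $v$ on a block $z$, let $w(v,z)$ be the word read from $v$ around $z$. The pair $(v,z)$ is *rigid* if no other closed walk at $v$ has this word.

**Definition 2.** A *marked cactus* is a cactus $H$ with a valuation, a block $z_0$, and a state $r$ on $z_0$, such that all pairs other than $(r,z_0)$ are rigid.

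A test-free formula $\varphi$ *describes* $H$ if the following holds. We have $\mathcal M,x\models\varphi$ exactly when there is a map $f$ from the states reachable from $x$ to $H$, with $f(x)=r$, such that for each of these states $y$:

- (D1) $y$ and $f(y)$ have the same valuation;
- (D2) for every $a$, $f$ maps the $a$-successors of $y$ onto the $a$-successors of $f(y)$;
- (D3) $y$ satisfies $\mathsf{loop}(w(f(y),z))$ for each block $z$ through $f(y)$ with $(f(y),z)\ne(r,z_0)$.

Let $H^-$ be the component of $r$ after the edges of $z_0$ are removed. Let $C(v)$ be the set of words of closed walks at $v$ in $H$, and let $C^-(r)$ be the corresponding set for $r$ in $H^-$. We write $|H|$ for the number of states of $H$.

**Lemma 3.** *Let $\varphi$ describe a marked cactus $H$. Then $\varphi$ is satisfiable, and it is complete for $\mathbf{LPDL}_0$ if and only if $C(r)=C^-(r)$. If the shortest word of $C(r)\setminus C^-(r)$ has length $m$, then $\varphi$ decides every test-free formula of size at most $m/(2|H|)$.*

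*Proof.* The identity map shows that $H,r\models\varphi$.

Suppose that $w\in C(r)\setminus C^-(r)$. Form a model $\mathcal M^-$ from disjoint copies of $H^-$ and $H$ as follows. Let $r^-$ be the copy of $r$ in $H^-$. If $r\xrightarrow{a}v$ is the edge of $z_0$ that leaves $r$, add an $a$-edge from $r^-$ to the state $v$ of $H$. The natural map to $H$ satisfies (D1)–(D3), so $\mathcal M^-,r^-\models\varphi$. Closed walks at $r^-$ stay in $H^-$. Hence $\mathsf{loop}(w)$ fails at $r^-$ and holds at $r$, so $\varphi$ is incomplete.

For the remaining claims, put $m=\infty$ if $C(r)=C^-(r)$. Let $\mathcal M,x\models\varphi$, with map $f$. We show by induction on $|w|$ that every $w\in C(f(y))$ with $|w|<m$ is the word of a closed walk at $y$.

Let $v=f(y)$, and take a closed walk at $v$ with word $w\neq\varepsilon$. If $v=r$, take it inside $H^-$, which is possible because $|w|<m$. If the walk visits $v$ in between, split it there and use the induction hypothesis. Otherwise, by $(*)$, it goes around a block $z$ with shorter closed walks inserted, and $(v,z)\ne(r,z_0)$. By (D3), some closed walk at $y$ has word $w(v,z)$. By rigidity, its image under $f$ goes around $z$. The induction hypothesis now supplies the walks to be inserted.

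Finally, let $\psi$ be test-free with $2|\psi||H|\le m$. By induction on the subformulas of $\psi$, the states $y$ and $f(y)$ agree on them. Variables are covered by (D1), and diamonds by (D2). If $\mathsf{loop}(\pi)$ holds at $y$, then it holds at $f(y)$, as $f$ preserves edges. If it holds at $f(y)$, then the product of $H$ with the automaton of $\pi$ gives a witnessing word of length less than $2|\pi||H|\le m$, so it holds at $y$.

Thus $\psi$ has the same truth value in every pointed model of $\varphi$ as in $(H,r)$. ∎

## 4 The Completeness Problem and Types

Fix one of the two logics $l$ and a formula $\varphi$ of $l$. Let $sub(\varphi)$ be its set of subformulas, including those inside tests. Let $Q$ be the disjoint union of the state sets of the Thompson automata of all $\pi$ that occur in a subformula $\langle\pi\rangle\psi$ or $\mathsf{loop}(\pi)$. For $q,q'\in Q$, let $\pi_{qq'}$ be a program for the automaton paths from $q$ to $q'$.

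These programs can be constructed in polynomial time. Indeed, by induction on a subexpression, the paths from its entry to a given state, and from a given state to its exit, have expressions of quadratic size. A path from $q$ to $q'$ either stays in one immediate subexpression, or exits one and later enters one. This gives expressions of cubic size. No new tests are introduced.

Let
$$cl(\varphi)=sub(\varphi)\cup\{\mathsf{loop}(\pi_{qq'}),\ \langle\pi_{qq'}\rangle\psi\mid q,q'\in Q,\ \psi\in sub(\varphi)\}.$$
A *type* $t$ is the set of formulas of $cl(\varphi)$ that are true at some state of some model. The formula $th(t)$ is the conjunction of the members of $t$ and the negations of the other formulas of $cl(\varphi)$.

The *type graph* $G$ has the types as vertices. It has an edge $t\xrightarrow{a}s$ when $th(t)\wedge\langle a\rangle th(s)$ is satisfiable. By Theorem 1, it can be computed in exponential time. A type is *relevant* if it is reachable in $G$ from a type that contains $\varphi$.

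We use three kinds of relations on $Q$, composed from left to right:

- $\Delta_a$ is the set of $a$-moves;
- $E_t$ is the reflexive and transitive closure of the $\varepsilon$-moves and the moves $\chi?$ with $\chi\in t$;
- $\Lambda_t=\{(q,q')\mid\mathsf{loop}(\pi_{qq'})\in t\}$, which is a preorder that contains $E_t$.

For a walk $u=t_0a_1\cdots a_kt_k$ in $G$, define
$$g(u)=E_{t_0}\Delta_{a_1}E_{t_1}\cdots\Delta_{a_k}E_{t_k},\qquad h(u)=\Lambda_{t_0}\Delta_{a_1}\Lambda_{t_1}\cdots\Delta_{a_k}\Lambda_{t_k}.$$
For $k\ge1$, let $h^\circ(u)$ be the product defining $h(u)$ without its first and last factors.

**Definition 3.** A closed walk in $G$ is *admissible* if each of its rotations $c$ satisfies $h(c)\subseteq\Lambda_s$, where $s$ is the first vertex of $c$. Let $A_t$ be the set of admissible closed walks at $t$, and $A_t^+$ the set of nontrivial ones.

A set $Z\subseteq A_t^+$ *generates* $t$ if $\Lambda_t$ is the transitive closure of $E_t\cup\bigcup_{c\in Z}h^\circ(c)$.

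The set $\overline Z$ consists of all concatenations of zero or more walks, each of which is a member of $Z$ with admissible closed walks inserted at its inner positions.

The transitive closure in this definition is always contained in $\Lambda_t$. Hence supersets of generating sets generate, and every generating set contains a minimal one, which has at most $|Q|^2$ members.

**Lemma 4.**

1. *Admissible closed walks are closed under rotation and under insertion into one another.*
2. *The types along a closed walk in a model form an admissible closed walk.*
3. *If a state has type $t$, then the type sequences of the nontrivial closed walks at that state generate $t$. In particular, $A_t^+$ generates $t$.*

*Proof.* (1) Closure under rotation is immediate. Suppose that $d\in A_s$ is inserted into $c$. A rotation of the result that starts in $c$ has the form $udv$, where $uv$ is a rotation of $c$. Then $h(udv)\subseteq h(u)\Lambda_sh(v)=h(uv)$. Rotations that start in $d$ are symmetric.

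(2) Each pair in a factor $\Lambda_{t_i}$ is witnessed by a closed walk at the corresponding state, and this walk can be inserted there.

(3) Each pair of $\Lambda_t\setminus E_t$ lies in $g(c)$ for one of these sequences $c$, and $g(c)\subseteq E_th^\circ(c)E_t$. ∎

The *trace* of a walk in $G$ is what a program of $l$ can see of it. For $\mathbf{LPDL}_0$, it is the word of the walk. For $\mathbf{LPDL}$, it is the walk itself, read as the program $th(t_0)?;a_1;\cdots;a_k;th(t_k)?$.

**Theorem 5.** *The formula $\varphi$ is complete for $l$ if and only if:*

- *(C1) at most one type contains $\varphi$;*
- *(C2) $th(t)\to\langle a\rangle th(s)$ is valid for every edge $t\xrightarrow{a}s$ with $t$ relevant; and*
- *(C3) whenever $Z$ generates a relevant type $t$, each $c\in A_t$ has the same trace as some member of $\overline Z$.*

*If (C1) or (C2) fails, then $\varphi$ leaves undecided a formula of $l$ of size at most $2^{\mathrm{poly}(|\varphi|)}$. If (C3) fails for a walk $c$ of length $m$, then it leaves one of size at most $m\cdot2^{\mathrm{poly}(|\varphi|)}$ undecided.*

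The proof is in Section 6. Conditions (C1) and (C2) correspond to the checks of the CC Procedure of [1], and by Theorem 1 they can be tested in exponential time. The difference between our two logics lies in (C3).

## 5 The Complexity of Completeness

### 5.1 A Lower Bound

**Theorem 6.** *The completeness problem for $\mathbf{LPDL}_0$ is EXPSPACE-hard, even for satisfiable formulas with two atomic programs and one occurrence of the star.*

*Proof.* Given a tiling instance, we construct a marked cactus in which $C(r)=C^-(r)$ exactly when there is no solution. We then describe it by a formula computed in polynomial time. The theorem follows from Theorem 2 and Lemma 3.

**Codes.** Let $\Sigma=D\cup\{s_1,\dots,s_{n+1}\}$ and $\sigma=s_{n+1}$. Tiles have rank $0$, and $s_i$ has rank $i$. Let $\Sigma_{<i}$ be the set of letters of rank less than $i$.

A $0$-segment is a tile. An $i$-segment is a word $Xs_iY$, where $X$ and $Y$ are $(i-1)$-segments. Rows of $2^n$ tiles thus correspond to $n$-segments. The *code* of an array with rows $X_1,\dots,X_k$ is $\sigma X_1\sigma\cdots\sigma X_k\sigma$.

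A *candidate* is a word in $\sigma d_0\Sigma^*d_1\sigma$. For $J=\{j_1>\dots>j_k\}\subseteq\{1,\dots,n\}$, put
$$S_J=\Sigma_{<j_1}^*s_{j_1}\cdots\Sigma_{<j_k}^*s_{j_k}.$$
An *error* is a factor of one of the following forms:

1. $a\,\Sigma_{<i}^*\,b$, where $0\le i\le n$ and the letters $a,b$ both have rank $i$ or both have rank greater than $i$;
2. $d\,s_i\,d'$, where $1\le i\le n$ and $(d,d')\in D^2\setminus\mathit{Hor}$;
3. $\sigma S_J\,d\,\Sigma_{<n+1}^*\,\sigma S_J\,d'$, where $(d,d')\in D^2\setminus\mathit{Ver}$.

A candidate has no error of the first form exactly when, for each $i\le n$, there is precisely one letter of rank $i$ between any two consecutive letters of rank greater than $i$. By induction on $i$, this says that the factors between such letters are $i$-segments, that is, that the candidate codes an array. From the start of a row, $S_J$ skips exactly $\sum_{j\in J}2^{j-1}$ tiles. Therefore, a candidate has no errors if and only if it codes a solution.

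The words that contain an error form a union of at most exponentially many *patterns*
$$B_0^*a_1B_1^*\cdots a_kB_k^*,\qquad B_i\subseteq\Sigma,\quad a_i\in\Sigma,\quad k\le K:=2n+4.$$
Index the patterns, with repetitions, by the strings $x\in\{0,1\}^\nu$, so that $\nu$ is polynomial and the pattern of $x$ is computable in polynomial time. For $k<i\le K$, put $a_i=0$ and $B_i=\emptyset$.

**The cactus.** For now, the atomic programs are the letters of $\Sigma$ and three new letters $0,1,\#$.

The states of $H^-$ are all prefixes of the words $xa_1\cdots a_K$, where $x\in\{0,1\}^\nu$ and the $a_i$ belong to the pattern of $x$. They form a tree, whose root $r$ is the empty word. The edges are:

- $u\xrightarrow{a}ua$ and $ua\xrightarrow{\#}u$, for each state $ua$;
- self-loops labelled $0$ and $1$ at every state;
- a self-loop at $xa_1\cdots a_i$ for each letter of $B_i$, where $0\le i\le K$.

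For $y\in\Sigma^*$, let
$$W(y)=(01)^\nu\,y\,0^K\,\#^{\nu+K}.$$
We claim that $W(y)\in C^-(r)$ if and only if $y$ contains an error.

Suppose that $y$ matches the pattern of $x$. Descend to $x$ while reading $(01)^\nu$, using one letter of each pair to descend and the other on a self-loop. Then follow the pattern, descend to the leaf while reading $0^K$, and climb back to $r$.

Conversely, a closed walk at $r$ in $H^-$ with word $W(y)$ is at depth $\nu+K$ just before the first $\#$. Until then, it has only descended along one branch $xa_1\cdots a_K$ and used self-loops. Erasing the $0$'s and $1$'s shows that $y$ matches the pattern of $x$. This proves the claim.

To obtain $H$, attach at $r$ a cycle $z_0$ with word $W(\sigma d_0d_1\sigma)$. At the state between the edges labelled $d_0$ and $d_1$, add a self-loop for every letter of $\Sigma$. Then
$$C(r)=\big(C^-(r)\cup\{W(y)\mid y\text{ is a candidate}\}\big)^*.$$
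Since $C^-(r)$ is closed under concatenation, $C(r)=C^-(r)$ if and only if there is no solution. Moreover, every word of $C(r)\setminus C^-(r)$ contains the code of a solution.

**Rigidity.** Self-loops are clearly rigid. There are three other cases.

- Consider the word $\#a$ at $ua$. Only one $\#$-edge leaves $ua$, so the closed walk is unique.
- Consider the word $a\#$ at $u$. A $\#$-edge into $u$ comes from a child of $u$ or, if $u=r$, from the last inner state of $z_0$. That last state is not a successor of $r$. So the middle state is a child of $u$, and it must be $ua$.
- Consider the word $w(v,z_0)$ at $v\ne r$. It contains $\#$, so a closed walk with this word must use an edge of $z_0$. It then uses all edges of $z_0$, and they account for its whole length.

**Two atomic programs.** Assign to the letters distinct words over $\{\alpha,\beta\}$ of a common length, at least $2$. Replace each edge by a path, with new inner states, that spells the word of its label. The result is a cactus, which we still call $H$. Closed walks at old states correspond to old closed walks, so the conclusions above are preserved.

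We check rigidity at a new state $v$ that lies on an old edge $e$ of a block $z$. A closed walk with word $w(v,z)$ starts and finishes along $e$. It can therefore be rotated to a closed walk with word $w(u,z)$ at either endpoint $u$ of $e$. At least one endpoint has $(u,z)\ne(r,z_0)$, so the walk goes around $z$.

**The formula.** Give the states binary names of polynomial length. Color each new state by the label of its old edge and by the kind of that edge: self-loop, tree edge, or edge of $z_0$. Give the old states one further color. Distinct successors of a state then have distinct colors.

There are polynomially many colors. There are also polynomially many words $w(v,z)$, since each is a rotation of the encoding of some $a$, some $a\#$, or $W(\sigma d_0d_1\sigma)$.

We can thus construct in polynomial time a Boolean circuit that computes, from the bits $p_i$ of the name of a state $v$:

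- bits $c_j$ that give the color of $v$, exactly one of which is true on every input;
- bits $e_{aj}$ that say whether $v$ has an $a$-successor of color $j$;
- the bits $p'_{aji}$ of the name of that successor;
- bits $o_w$ that say whether $w=w(v,z)$ for some pair $(v,z)\ne(r,z_0)$.

Take a variable for each input and each gate, and let $\mathit{circ}$ say that all gates have the correct values. The valuation of a state of $H$ consists of its name and the resulting gate values. Let $\mathit{root}$ say that the $p_i$ spell the name of $r$, and put $\varphi=\mathit{root}\wedge[(\alpha\cup\beta)^*]\chi$, where
$$\begin{aligned}\chi={}&\mathit{circ}\wedge\bigwedge_{a,j}(e_{aj}\leftrightarrow\langle a\rangle c_j)\wedge\bigwedge_w(o_w\to\mathsf{loop}(w))\\&\wedge\bigwedge_{a,j,i}\Big(\big(p'_{aji}\to[a](c_j\to p_i)\big)\wedge\big(\neg p'_{aji}\to[a](c_j\to\neg p_i)\big)\Big).\end{aligned}$$
In a model of $\varphi$, induction on distance shows that every reachable state carries the name of a state of $H$. Mapping it to that state gives (D1)–(D3). Conversely, these conditions imply $\varphi$. So $\varphi$ describes $H$. ∎

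**Corollary 7.** *There are test-free formulas $\varphi_n$ of size polynomial in $n$ that are incomplete for $\mathbf{LPDL}_0$, but decide every test-free formula in their signature of size at most $2^{2^n-\mathrm{poly}(n)}$.*

*Proof.* We use the usual tiles for a binary counter. A tile has a bit $b$, a carry $c$, and flags *top*, *bottom*, and *left*. When set, these flags require $b=0$, $b=1$, and $c=1$, respectively.

The right neighbor of a tile has the same *top* and *bottom* flags, and carry $b\wedge c$. The lower neighbor has the same *left* flag, and bit $b\oplus c$. Let $d_0$ have exactly the flags *top* and *left*. Let $d_1$ have carry $1$ and only the flag *bottom*.

A solution exists, and every solution counts from $0$ to $2^{2^n}-1$, one step per row. In the resulting cactus, $m\ge2^{2^n}$ and $|H|\le2^{\mathrm{poly}(n)}$. Apply Lemma 3. ∎

### 5.2 Upper Bounds

We return to the notation of Section 4. It remains to decide (C3), and we first recognize admissibility with a finite amount of information.

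For a walk $u$ in $G$, let $b(u)$ contain the pair $(q_1,q_2)$ when there are a split $u=u_1u_2$ at a vertex $s$ and a pair $(q,q')\notin\Lambda_s$, such that $(q,q_1)\in h(u_2)$ and $(q_2,q')\in h(u_1)$. A closed walk $u$ is admissible exactly when $b(u)$ is irreflexive. Distinguishing splits in $u$ from splits in $v$ gives
$$b(uv)=h(v)^{-1}b(u)\ \cup\ b(v)h(u)^{-1}.$$

The *value* $\mu(u)$ consists of the endpoints of $u$ and the relations $g(u)$, $h(u)$, $h^\circ(u)$, and $b(u)$. For trivial walks, a special symbol replaces $h^\circ(u)$. The value $\mu(uv)$ is computable in polynomial time from $\mu(u)$ and $\mu(v)$.

Let $N=2^{\mathrm{poly}(|\varphi|)}$ bound the number of values. Among the first $N+1$ prefixes of a walk, two have the same value. Therefore:

> $(**)$ A walk of length at least $N$ can be shortened by between $1$ and $N$ edges without changing its value.

**Proposition 8.** *The completeness problem for $\mathbf{LPDL}_0$ is in EXPSPACE. Every incomplete formula $\varphi$ leaves undecided a test-free formula of size at most $2^{2^{\mathrm{poly}(|\varphi|)}}$.*

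*Proof.* Call $Z$ *small* if it has at most $|Q|^2$ members, each of length at most $2N$. Assume that (C3) holds for small sets. We show that every minimal generating set $Z$ of a relevant type $t$ is small. Then (C3) holds in full, because $\overline Z$ grows with $Z$.

Let $Z_0$ contain the members of $Z$ of length at most $N$, and suppose that $Z_0\ne Z$. By minimality, some $(q,q')\in\Lambda_t$ lies outside the transitive closure $R$ of $E_t\cup\bigcup_{c\in Z_0}h^\circ(c)$.

Using $(**)$, replace each member of $Z\setminus Z_0$ by a walk with the same value and with length in $(N,2N]$. This gives a small generating set $Z'$. By Lemma 4(2) and $(**)$, some $c\in A_t$ of length less than $N$ has $(q,q')\in g(c)$. By assumption, $c$ has the same word as some $c'\in\overline{Z'}$. Because of its length, $c'$ lies in $\overline{Z_0}$.

Every walk $d\in A_s$ inserted in $c'$ has $g(d)\subseteq\Lambda_s$, so $g(c')\subseteq R$. Without tests, $g$ depends only on the word. Hence $(q,q')\in R$, which is a contradiction.

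The set $L_s$ of words of walks in $A_s$ is accepted by a nondeterministic automaton whose states are values. For a small $Z$, condition (C3) reads
$$L_t\ \subseteq\ \Big(\bigcup_{t\,a_1t_1\cdots t_{k-1}a_k\,t\ \in\ Z}a_1L_{t_1}a_2\cdots L_{t_{k-1}}a_k\Big)^*.$$
Both sides have automata of exponential size. We can enumerate the small generating sets and test these inclusions in exponential space. By the subset construction, an inclusion that fails has a counterexample of at most doubly exponential length. Both claims now follow from Theorem 5. ∎

**Proposition 9.** *The completeness problem for $\mathbf{LPDL}$ is in EXPTIME. Every incomplete formula $\varphi$ leaves undecided a formula of size at most $2^{\mathrm{poly}(|\varphi|)}$.*

*Proof.* Here (C3) says that $A_t\subseteq\overline Z$. Let $I_t$ be the intersection of all sets that generate $t$, and let $I$ be the union of the $I_t$ over relevant $t$.

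A walk $c\in A_t^+$ is in $I_t$ exactly when $A_t^+\setminus\{c\}$ does not generate $t$. Such a walk is the only one with its value, so by $(**)$ it is shorter than $N$. To compute $I_t$, take one shortest representative $c$ of each value that occurs in $A_t^+$, and find the values that occur in $A_t^+\setminus\{c\}$. These are reachability problems in automata of exponential size. Thus $I$ is computable in exponential time.

Call $c\in A_t^+$ *reducible* if $c=udv$, where $d\in I$ and $uv$ is admissible, possibly trivial. We claim that (C3) holds if and only if every $c\in A_t^+$ with $t$ relevant is reducible.

Suppose that all these walks are reducible, and let $Z$ generate a relevant $t$. We show that each $c\in A_t$ is in $\overline Z$, by induction on its length. The trivial walk is in $\overline Z$. Otherwise write $c=udv$ as above, so that $uv\in\overline Z$. If $d$ is inserted between two of the concatenated walks that form $uv$, or at an end, then $d\in I_t\subseteq Z$. In every other case, by Lemma 4(1), $d$ can be absorbed into an admissible walk inserted at an inner position. So $c\in\overline Z$.

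Conversely, suppose that (C3) holds for all walks of length at most $m$. We show, by induction on length, that the nontrivial ones among them are reducible. There are two cases.

- Suppose that $c=udv$, with $d$ and $uv$ both nontrivial and admissible. By induction, $d=u'd'v'$ with $d'\in I$ and $u'v'$ admissible. Then $uu'v'v$ is admissible by Lemma 4(1), so $c$ is reducible.
- Otherwise, $c\in\overline Z$ is possible only if $c\in Z$. This holds for every generating $Z$, so $c\in I$, and again $c$ is reducible.

This proves the claim. It also shows that an irreducible walk of length $m$ gives a failure of (C3) of length at most $m$.

We now construct a nondeterministic automaton for the irreducible walks. Let $\mathit{Pre}$ contain the trivial walks and all prefixes of members of $I$. After reading a prefix $x$ of its input $c=xy$, the automaton stores:

- the longest suffix $f$ of $x$ that lies in $\mathit{Pre}$;
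- the value $\mu(x')$, where $x=x'f$;
- a guess for $\mu(y)$.

On reading an edge $e$, the new longest suffix is a suffix of $fe$, so the first two components can be updated. Consecutive guesses must agree with multiplication by $\mu(e)$, and the last guess must be the value of a trivial walk. Hence all guesses in an accepting run are correct. The first guess must be the value of a nontrivial admissible closed walk at a relevant type.

Any $d\in I$ that ends at the current position is a suffix of $f$, say $f=f'd$. The automaton can compute $\mu(x'f'y)$, and it rejects if this is the value of an admissible walk.

The automaton accepts exactly the irreducible walks at relevant types, and it has at most $N^2|\mathit{Pre}|$ states. Its emptiness can be tested in exponential time, and a shortest accepted walk has at most exponential length. Apply Theorem 5. ∎

**Corollary 10.** *The completeness problem is EXPSPACE-complete for $\mathbf{LPDL}_0$ and EXPTIME-complete for $\mathbf{LPDL}$.*

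*Proof.* Only the hardness for $\mathbf{LPDL}$ remains. If $p$ does not occur in $\chi$, then $\chi$ is valid exactly when $\neg\chi\wedge(p\vee\neg p)$ is complete. ∎

## 6 The Proof of Theorem 5

We need a way to construct models with prescribed closed walks.

A *labelled frame* is a frame with a map $\lambda$ to $G$ that preserves labelled edges. We read its valuation from the labels, and write $g(u)$ for $g(\lambda(u))$. The frame is *coherent* if $\lambda$ maps every closed walk to an admissible one. A state $y$ is *fulfilled* if:

1. each $(q,q')\in\Lambda_{\lambda(y)}$ lies in $g(u)$ for some closed walk $u$ at $y$; and
2. for each $\langle\pi_{qq'}\rangle\psi\in\lambda(y)$, the pair $(q,q')$ lies in $g(u)$ for some walk $u$ from $y$ to a state whose label contains $\psi$.

A model labelled by its own types is coherent, and all its states are fulfilled. A fulfilled state stays fulfilled when the frame is extended.

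Suppose that we attach disjoint coherent frames to a coherent frame, each by identifying one of its states with a state that has the same label. The result is coherent by Lemma 4(1), because its closed walks arise from those of the pieces by insertion and rotation.

**Lemma 11.** *In a coherent frame whose states are all fulfilled, the type of each state is its label.*

*Proof.* The converses of the two fulfillment conditions hold. For the first, a closed walk $u$ at $y$ has $g(u)\subseteq h(\lambda(u))\subseteq\Lambda_{\lambda(y)}$. For the second, let $u$ lead from $y$ to a state whose label contains $\psi$, and let $(q,q')\in g(u)$. Then $\langle\pi_{qq'}\rangle\psi\in\lambda(y)$ by induction on the length of $u$, since each vertex and each edge of $G$ occurs in some model.

Consequently, if the tests of an automaton hold exactly where the labels say, then so do its formulas $\mathsf{loop}(\pi_{qq'})$. If $\psi$ also does, then so do its formulas $\langle\pi_{qq'}\rangle\psi$. A program $\pi$ is equivalent to $\pi_{qq'}$ for its initial and final states. An induction on subformulas therefore proves the claim for $sub(\varphi)$, and the rest of $cl(\varphi)$ follows. ∎

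Let $Z$ generate $t$. A *flower* for $(t,Z)$ has a center $x$ labelled $t$, and is built in three steps.

1. For each $c\in Z$, attach at $x$ a cycle with new inner states, labelled as $c$.
2. For each edge $t\xrightarrow{a}s$ of $G$, add an $a$-edge from $x$ to a new *leaf* labelled $s$.
3. At each state other than $x$, attach a new copy of any pointed model of the corresponding type.

**Lemma 12.** *In a flower for $(t,Z)$, the type of each state is its label, and every closed walk at the center is labelled by a member of $\overline Z$.*

*Proof.* The closed walks of a single cycle are powers of its rotations, and the edges to the leaves lie on no closed walk. So the flower is coherent. The second claim follows from its shape and Lemma 4(2). States other than $x$ are fulfilled within their attached models. By Lemma 11, it remains to show that $x$ is fulfilled.

A pair in $h^\circ(c)$, for $c\in Z$, is witnessed by going around the cycle of $c$ and inserting closed walks from the attached models. Since $Z$ generates $t$, concatenating such walks gives the first condition.

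For the second, let $\langle\pi_{qq'}\rangle\psi\in t$, and take a witnessing walk in some model. If it is trivial, it also works at $x$. Otherwise, it starts with an $a$-edge to a state whose type $s$ contains $\langle\pi_{q''q'}\rangle\psi$, for some $q''$ with $(q,q'')\in E_t\Delta_a$. In the flower, take the edge to the corresponding leaf and continue in the model attached there. ∎

**Conditions (C1)–(C3) imply completeness.** We first claim that if a state $x$ has a relevant type $t$, and $c\in A_t$, then some closed walk at $x$ has the trace of $c$. We use induction on the length of $c$.

Let $Z$ be the set of type sequences of nontrivial closed walks at $x$. By Lemma 4(3) and (C3), $c$ has the trace of some $c'\in\overline Z$. The members of $Z$ used in $c'$ are realized at $x$. The walks inserted into them are shorter than $c$ and start at relevant types, so by induction their traces are realized at the corresponding states. This proves the claim.

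Now any two states with the same relevant type agree on every formula of $l$, by induction on the formula. Variables belong to $cl(\varphi)$. For a diamond, (C2) lets us copy a witnessing walk from one state to the other, keeping its word and its types. For a loop formula, Lemma 4(2) and the claim let us copy a witnessing closed walk, keeping its trace. If $l$ has tests, then the trace includes the types, so the tests are preserved by the induction hypothesis.

By (C1), $\varphi$ is complete.

**Completeness implies conditions (C1)–(C3).** If two types contain $\varphi$ and $t$ is one of them, then $th(t)$ is undecided. So assume that (C1) holds, and that (C2) or (C3) fails at a relevant type $t$.

We obtain a formula $\theta$ and pointed models $(\mathcal M_1,x_1)$ and $(\mathcal M_2,x_2)$, both of type $t$, such that $\theta$ is true at $x_1$ and false at $x_2$. For (C2), take $\theta=\langle a\rangle th(s)$. For (C3), take $\theta=\mathsf{loop}(\tau)$, where $\tau$ is the trace of the offending walk, and use flowers for $(t,A_t^+)$ and $(t,Z)$.

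Let $t_0a_1\cdots a_kt_k$ be a shortest walk in $G$ from the type that contains $\varphi$ to $t$. Put
$$\psi=\langle a_1\cdots a_k\rangle(th(t)\wedge\neg\theta).$$
This is a formula of $l$ of the size stated in the theorem. We show that $\varphi$ does not decide it.

Starting from $(\mathcal M_2,x_2)$, build flowers for $(t_i,A_{t_i}^+)$, for $i=k-1,\dots,0$. Each time, attach the preceding model at the leaf for the edge $t_i\xrightarrow{a_{i+1}}t_{i+1}$. Nothing new becomes reachable from $x_2$, so the result satisfies $\varphi\wedge\psi$.

Next, take any $\mathcal M,x\models\varphi$, and attach a copy of $(\mathcal M_1,x_1)$ at every state of $\mathcal M$ of type $t$. By Lemma 11, all types are preserved. Each old state of type $t$ now satisfies $\theta$, because the witness from $\mathcal M_1$ is present. A walk from $x$ can reach a new state only after passing through a state of type $t$, and hence only after more than $k$ steps. Therefore $x$ satisfies $\varphi\wedge\neg\psi$. ∎

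## 7 Variations and Other Considerations

### 7.1 Satisfiable and Complete Formulas

The formulas of Theorem 6 are satisfiable. Together with Theorem 1 and Proposition 8, this shows that recognizing the formulas that are both satisfiable and complete for $\mathbf{LPDL}_0$ is EXPSPACE-complete.

None of the formulas of Theorem 6 is complete for $\mathbf{LPDL}$. A test can ask whether a closed walk at the root visits an inner state of $z_0$, and this distinguishes the models $H$ and $\mathcal M^-$ of Lemma 3.

### 7.2 Finite Models

The two models that witness incompleteness in Lemma 3 are finite. Hence Theorem 6 and Corollary 7 also hold when validity is taken over finite models. Our upper bounds are proved only over arbitrary models.

### 7.3 More Logics

The lower bound does not depend on recursion. Consider the basic bimodal language with the universal modality and a constant $\mathsf{loop}(w)$ for each word $w$. It is a fragment of first-order logic.

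In the formula of Theorem 6, replace $[(\alpha\cup\beta)^*]$ by the universal modality, and use one more circuit output to require that every state carries the name of a state of $H$. The map $f$ is then defined everywhere, and it is onto because $H$ is strongly connected. So the last induction in Lemma 3 extends to the universal modality, and completeness is EXPSPACE-hard for this language as well.

We leave open the exact complexity of completeness for $\mathbf{LPDL}_0$ with a single atomic program, and for dynamic logic with intersection.
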